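# Exact Learning Beyond DNF and CNF Size via a Higher-Order Monotone Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty showed that a boolean function can be identified with membership and equivalence queries in time polynomial in the number of variables and in the sum of its DNF and CNF sizes. This sum is the least number of subcubes that cover $\{0,1\}^n$ and on each of which the function is constant. We show that the function need not be constant on the subcubes. Learning remains polynomial when

1) on each subcube the function contains no copy of the $k$-bit AND or OR, for any fixed $k$, or

2) on each subcube the function is a sparse polynomial of logarithmic degree.

Bshouty's theorem is the case $k=1$ of the first statement. Each increase of $k$ can lower the size of the cover exponentially, and the number of queries remains quadratic in that size. The algorithms are deterministic, and their hypotheses are polynomial size circuits.

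## 1 Introduction

A basic question about exact learning is which measures of size allow every boolean function to be learned in polynomial time. For DNF size alone the question is open. The monotone theory of Bshouty [B95] answers it positively for DNF size plus CNF size. Thus a function is learnable if the cube is covered by a few subcubes, which may overlap freely, and the function is constant on each.

The other general answer is the size of a multiplicity automaton [BV96, BBBKV00]. It accounts for decision trees, disjoint DNF and the sparse polynomials of Schapire and Sellie [SS96]. That method adds up the pieces of a function, so it is suited to pieces that are disjoint or nearly so, and that have small rank over one common field. Bshouty, Tamon and Wilson [BTW98] learn decision trees with functions at the leaves, provided the tree and the leaves use known disjoint sets of variables. Alman, Nadimpalli, Patel and Servedio [ANPS25] learn $s$-term DNF in time $poly(n)2^{\tilde O(\sqrt s)}$. We know of no earlier polynomial time algorithm for general overlapping covers whose pieces are nonconstant, even if the pieces are affine.

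We extend the monotone theory to such covers. We define measures

$$size_{DNF}(f)+size_{CNF}(f)=size_1(f)\ \ge\ size_2(f)\ \ge\ size_3(f)\ \ge\cdots$$

and prove the following.

1. For each fixed $k$, every boolean function is learnable in time polynomial in $n$ and $size_k(f)$.
2. Each inequality above can be exponentially strict. For one fixed $k$, the measure $size_k(f)$ can be exponentially smaller than the DNF size, the CNF size and the size of every multiplicity automaton for $f$, over every field and in every variable order.

The pieces allowed in $size_k$ are defined by a forbidden pattern, and the learner needs no representation of them. They include polynomials of bounded degree modulo composite numbers, ordered permutation programs of bounded width, and boolean combinations of a bounded number of these. We also give two algorithms for polynomial pieces that apply in situations the general theorem does not reach.

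The generality has a price. The exponent of $n$ in the main theorem comes from Ramsey theory and grows very quickly with $k$. Our hypotheses are circuits, whereas those of [B95] are depth 3 formulas. Our results do not contain the learnability of all multiplicity automata, and they leave general DNF open.

## 2 The Learning Model

We use Angluin's model [A88]. The learner knows $n\ge2$ and must identify an unknown $f:\{0,1\}^n\to\{0,1\}$. A *membership query* at $x$ returns $f(x)$. An *equivalence query* EQ($h$) returns "YES" if $h\equiv f$. Otherwise it returns a *counterexample* $x$ with $h(x)\neq f(x)$, chosen by an adversary.

Each of our hypotheses can be evaluated within the time bound of the algorithm that produces it, and so can be written as a circuit of polynomial size. By [A88], all our results also give PAC learning with membership queries under every distribution.

## 3 Results

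A *subcube* is the set of assignments that satisfy a term. Coordinates that do not occur in the term are *free*. For $B\subseteq[n]$, let $x+B$ be $x$ with the coordinates in $B$ flipped. We write $B<B'$ if every element of $B$ is less than every element of $B'$.

A *$k$-frame* $(z;B_1,\ldots,B_k)$ consists of an assignment $z$, called its *root*, and nonempty sets $B_1<\cdots<B_k$. Its *vertices* are

$$z_J=z+\bigcup_{j\in J}B_j,\qquad J\subseteq[k].$$

The frame is a *$k$-spike* of $f$ if $f(z_J)\ne f(z)$ for every nonempty $J$. On such a frame $f$ is an AND or an OR of $k$ literals.

We call $f$ *$k$-tame* on a subcube $Q$ if no $k$-spike has all its vertices in $Q$. Let $size_k(f)$ be the least number of subcubes that cover $\{0,1\}^n$ and on each of which $f$ is $k$-tame. Being 1-tame means being constant.

**Theorem 1.** *For every $k$ there are a constant $c_k$ and a deterministic algorithm that learns any boolean function $f$ with at most $size_k(f)^2\,n^{c_k}$ queries, in time $size_k(f)^{O(1)}n^{c_k}$.*

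In the next two theorems $p$ is a fixed prime, and polynomials are multilinear over $GF(p)$. For a polynomial $g$, let $\Delta(g)$ consist of the empty set and all sets of variables contained in a monomial of $g$. If $g$ has $s\geq1$ monomials and degree $d$, then $|\Delta(g)|\le s2^d$. Define

$$size_{poly}(f)=\min\sum_Q|\Delta(g_Q)|.$$

The minimum is over all covers of $\{0,1\}^n$ by subcubes $Q$, with polynomials $g_Q$ such that $f=g_Q$ on $Q$. Constant polynomials show that $size_{poly}(f)\le size_1(f)$.

**Theorem 2.** *There is a deterministic algorithm that learns any boolean function $f$ in time polynomial in $n$ and $size_{poly}(f)$.*

A *$d$-term* is a function $T\wedge[g\ne0]$, where $T$ is a term and $g$ is a polynomial of degree at most $d$. In the next theorem the function need not be simple on the whole subcube $T$.

**Theorem 3.** *Let $d$ and a set $A$ of assignments be given. Suppose that $f$ is a disjunction of $s$ $d$-terms. Suppose also that $\bar f$ is a disjunction of $d$-terms $T\wedge[g\ne0]$, and that for all but $t$ of them some member of $A$ satisfies $T$. Then $f$ is learnable in time polynomial in $s$, $t$, $|A|$ and $n^{d+1}$.*

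Each of the three theorems contains Theorem 2 of [B95]. The case $d=0$ of Theorem 3 also contains Theorems 1 and 3 of that paper. The following results give applications and comparisons. They use lemma 1 of section 4.

**Result 1.** *Fix $d,m,w$ and $q$. A gate is one of the following: an arbitrary boolean function of the value of a degree $d$ polynomial modulo an integer between $2$ and $m$, or an ordered permutation program of width $w$. Decision trees with $s$ leaves, each labeled by a gate, are learnable in time polynomial in $n$ and $s$. So is any boolean combination of $q$ functions, each of which is such a tree or has DNF and CNF size at most $s$.*

An ordered permutation program of width $w$ has $w$ states and reads $x_1,\ldots,x_n$ once, in this order. Each value of each variable permutes the states, and the last state determines the output.

**Proof.** By (2), (4) and (5) in lemma 1, there is a constant $k$ such that all gates are $k$-tame on every subcube. The leaves of a tree therefore give $size_k\le s$. For combinations use (1), (2) and (6) in lemma 1. Now apply Theorem 1. $\Box$

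Different leaves may use different moduli. In contrast with [BTW98], the leaves may read the variables that the tree tests.

**Result 2.** *There is a fixed $k$ such that, for infinitely many $n$, some $f$ has $size_k(f)=1$ while the following are all $2^{\Omega(n)}$: its DNF size, its CNF size, and the size of any multiplicity automaton for it, over any field and in any variable order.*

**Proof.** Take a 3-regular expander on $[n]$, so that every bisection is crossed by $\Omega(n)$ edges [HLW06]. Let $f(x)=1$ when $\sum_{\{i,j\}\in E}x_ix_j\equiv0\pmod 6$. By (4) in lemma 1, $size_k(f)=1$ for a fixed $k$.

Split any variable order into two halves. Since the degree is bounded, a greedy choice among the crossing edges gives an induced matching with $\ell=\Omega(n)$ edges. Set all other variables to 0. The function becomes $[u\cdot v\equiv0 \pmod 6]$, where $u,v\in\{0,1\}^\ell$ lie in different halves. Let $R$ be its matrix, with rows $u$ and columns $v$.

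Fixing five coordinates of $u$ and of $v$ gives, for each $j=0,\ldots,5$, a submatrix $R_j=[u'\cdot v'\equiv j \pmod 6]$ with $u',v'\in\{0,1\}^{\ell-5}$. The algebraic closure of any field contains some $\zeta\ne1$ with $\zeta^6=1$. The matrix $\sum_j\zeta^jR_j=(\zeta^{u'\cdot v'})$ is a tensor power of a nonsingular $2\times2$ matrix. Hence $R$ has rank at least $2^{\ell-5}/6$. This rank is a lower bound on the size of a multiplicity automaton [BBBKV00].

Now set $u$ to all ones, which leaves $[\sum v_i\equiv0\pmod 6]$. Both values occur on every subcube of dimension 5. So each value occurs at least $2^{\ell-5}$ times, and a constant subcube has at most 16 points. The DNF and CNF sizes are therefore at least $2^{\ell-9}$. $\Box$

In particular, neither [B95] nor [BBBKV00] gives a subexponential bound for the trees in Result 1.

**Result 3.** *If $k$ divides $n$, some $f$ has $size_{k+1}(f)=1$ and $size_k(f)\ge2^{n/k}$. Also, a deterministic learner for the functions with $size_{k+1}(f)=1$ needs at least $\binom nk/(n+1)$ queries. Hence the exponent $c_k$ must grow with $k$.*

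**Proof.** Let $f$ be the sum over $GF(2)$ of $n/k$ disjoint monomials of degree $k$. It is $(k+1)$-tame by (3) in lemma 1. A subcube that leaves all variables of one monomial free contains a $k$-spike. So a subcube on which $f$ is $k$-tame has at most $2^{n-n/k}$ points.

There are at least $2^{\binom nk}$ polynomials of degree at most $k$ over $GF(2)$, and all are $(k+1)$-tame. A query has at most $2^{n+1}$ possible answers, which gives the second claim. $\Box$

**Result 4.** *Consider a boolean combination of a constant number of functions. Suppose each has polynomial DNF and CNF size, or is a polynomial over $GF(2)$ with $poly(n)$ monomials and degree $O(\log n)$. Then the combination is learnable in time polynomial in $n$.*

**Proof.** Intersect the covers by constant subcubes of the functions of the first kind. This gives polynomially many subcubes. On each of them the combination has $poly(n)$ monomials and degree $O(\log n)$. Apply Theorem 2. $\Box$

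For disjoint subcubes, Theorem 2 follows from [BBBKV00]. Its new content is that the subcubes may overlap.

Section 4 develops the theory. Sections 5, 6 and 7 prove Theorems 1, 2 and 3, respectively.

## 4 The Higher-Order Monotone Theory

We use one result from Ramsey theory.

**Finite Unions Theorem.** *For all $k$ and $c$ there is a number $U=U(k,c)$ with the following property. If the nonempty subsets of $[U]$ are colored with at most $c$ colors, then there are nonempty $J_1<\cdots<J_k\subseteq[U]$ such that all nonempty unions of the $J_i$ have the same color.*

This is the finite form of Hindman's theorem [H74]. That theorem gives an infinite sequence of disjoint finite sets whose unions have one color. A subsequence of it is ordered by $<$, and compactness gives the statement above.

In the next lemma, a function called tame without mention of a subcube is tame on $\{0,1\}^n$.

**Lemma 1.**

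1. $size_1(f)=size_{DNF}(f)+size_{CNF}(f)$.
2. If $f$ is $k$-tame on $Q$, then it is $(k+1)$-tame on $Q$ and $k$-tame on every subcube of $Q$.
3. A boolean function of degree less than $k$ over some field is $k$-tame.
4. If $g$ has degree at most $d$ over $\mathbb Z_m$ and $\varphi:\mathbb Z_m\to\{0,1\}$, then $\varphi\circ g$ is $U(d+1,m)$-tame.
5. An ordered permutation program of width $w$ computes a $w$-tame function.
6. For any $F:\{0,1\}^q\to\{0,1\}$ and $K=U(k,2^q)$,
$$size_K(F(f_1,\ldots,f_q))\le\prod_{i=1}^q size_k(f_i).$$

**Proof.** See the Appendix. $\Box$

Part 4 is in the spirit of the Ramsey argument of Barrington, Straubing and Thérien [BST90] that programs over nilpotent groups cannot compute AND.

Let $\delta(a,x)$ be the set of coordinates on which $a$ and $x$ differ. Following [B95], write $y\le_ax$ if $\delta(a,y)\subseteq\delta(a,x)$. For a subcube $Q$, let $D(a,Q)$ be the set of coordinates $i$ that $Q$ fixes to $1-a_i$. The following facts are immediate from these definitions.

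**Lemma 2.**

1. If $a,x\in Q$ and $y\le_ax$, then $y\in Q$.
2. If $z\in Q$, then $D(a,Q)\subseteq\delta(a,z)$, and all coordinates in $\delta(a,z)\setminus D(a,Q)$ are free in $Q$.
3. At most $(n+1)^c$ points $z\in Q$ satisfy $|\delta(a,z)\setminus D(a,Q)|\le c$.

For the rest of this section and in section 5, $k$ is fixed and "spike" means $k$-spike. Put

$$m=U(k,2),\qquad M=U\big(k,2^{2^k}\big),\qquad c=(k+1)M.$$

**Definition 1.** An *$a$-spike* is a spike $(z;B_1,\ldots,B_k)$ in which every $B_j$ is contained in $\delta(a,z)$. Let $\mathcal M^k_a(f)(x)=1$ if and only if some $a$-spike has its root $z\le_ax$.

All vertices of an $a$-spike are $\le_a$ its root. So (1) in lemma 2 gives

$$a,x\in Q\ \text{ and }\ f\text{ is }k\text{-tame on }Q\quad\Longrightarrow\quad\mathcal M_a^k(f)(x)=0.\tag{1}$$

When $k=1$ and $f(a)=0$, the function $\mathcal M^k_a(f)$ is the minimal $a$-monotone function of [B95]. The algorithm in that paper moves one positive example toward $a$. We move a whole spike. Its vertices may lie in different subcubes of the cover, but its root will still come to rest near a point determined by a single subcube.

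**Lemma 3.** There is a procedure *Walk* that takes $a$ and an $a$-spike with root $x$, runs in time $n^{O(M)}$ using membership queries, and returns the root $z\le_ax$ of an $a$-spike. For every subcube $Q\ni z$ on which $f$ is $k$-tame,

$$|\delta(a,z)\setminus D(a,Q)|\le c.$$

**Proof.** Let $(z;B_1,\ldots,B_k)$ be the current $a$-spike, and put $B_0=\delta(a,z)\setminus(B_1\cup\cdots\cup B_k)$. Walk makes the following moves for as long as one of them yields a spike.

* *Trim.* Choose $j\in\{0,\ldots,k\}$ and a nonempty $W\subsetneq B_j$ with $|W|\le M$. Replace $z$ by $z+W$ and $B_j$ by $B_j\setminus W$.
* *Jump.* Choose a nonempty $J\subseteq[k]$ and nonempty sets $W_1<\cdots<W_k$ inside $\delta(a,z_J)$, of total size at most $M$. Replace the frame by $(z_J;W_1,\ldots,W_k)$.

After either move we have an $a$-spike whose root is strictly lower in $\le_a$. So there are at most $n$ moves. At each step there are $n^{O(M)}$ candidates, and each is tested with $2^k$ membership queries.

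Suppose Walk stops at $(z;B_1,\ldots,B_k)$, and let $Q$ be as in the lemma. It suffices to show that $|B_j\setminus D(a,Q)|\le M$ for each $j=0,\ldots,k$. Assume this fails for $j$, and choose $X\subseteq B_j\setminus D(a,Q)$ with $|X|=M$. Then $X\ne B_j$, and the coordinates in $X$ are free in $Q$ by (2) in lemma 2.

Let $\mathcal J=\{J\subseteq[k]:j\notin J\}$. Color each nonempty $W\subseteq X$ by the vector

$$\big(f(z_J+W)\big)_{J\in\mathcal J}.$$

There are at most $2^{2^k}$ colors. Hence there are $W_1<\cdots<W_k$ inside $X$ whose nonempty unions all have one color $(\gamma_J)_{J\in\mathcal J}$.

If $\gamma_J\ne f(z_J)$, then $(z_J;W_1,\ldots,W_k)$ is a spike. For $J=\emptyset$ this spike lies in $Q$, which is impossible. For nonempty $J\in\mathcal J$ we have $X\subseteq B_j\subseteq\delta(a,z_J)$, so Walk could jump to this spike, which is also impossible. Therefore

$$f(z_J+W_1)=f(z_J)\qquad\text{for all }J\in\mathcal J.\tag{2}$$

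Now trim $W_1$ from $B_j$. The vertex with index $J$ of the new frame is $z_J$ if $j\in J$, and is $z_J+W_1$ if $j\notin J$. By (2), every vertex keeps its value. So the new frame is a spike, and Walk would not have stopped. $\Box$

A $\le_a$-minimal point of $\mathcal M_a^k(f)$ is the root of an $a$-spike from which Walk cannot move. Lemmas 2 and 3 therefore give

$$size_{DNF}(\mathcal M^k_a(f))\le(n+1)^c\,size_k(f).$$

This extends the bound on $\mathcal M_a(f)$ that underlies [B95].

We also need to predict $f(x)$ when $\mathcal M_a^k(f)(x)=0$. For $k=1$ the prediction is just $f(a)$. In general we extrapolate from a small ball around $a$. Gopalan, Nisan, Servedio, Talwar and Wigderson [GNSTW16] do this for functions of low sensitivity, by majority votes over points nearer to the center. We use a Ramsey rule in place of the vote, and we flip large blocks to keep the recursion shallow.

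**Definition 2.** The *extrapolation* $E_a:\{0,1\}^n\to\{0,1\}$ is defined as follows. If $|\delta(a,x)|<m$, then $E_a(x)=f(x)$. Otherwise split $\delta(a,x)$, by a fixed rule, into parts $P_1<\cdots<P_m$ whose sizes differ by at most one. The *children* of $x$ are the points $x+\bigcup_{j\in J}P_j$ for nonempty $J\subseteq[m]$. Color each $J$ by the value of $E_a$ at the corresponding child. Take the lexicographically first $J_1<\cdots<J_k$ whose nonempty unions have one color, and let $E_a(x)$ be that color.

**Lemma 4.** Given the values of $f$ at distance less than $m$ from $a$, one can evaluate $E_a$ in time $n^{O(m^2)}$ without queries. Given $x$ with $E_a(x)\ne f(x)$, one can find an $a$-spike with root $\le_ax$ in time $n^{O(m^2)}$ using membership queries.

**Proof.** If $\ell=|\delta(a,x)|\ge m$, then each part has at least $\lfloor\ell/m\rfloor\ge\ell/(2m)$ elements. So each child is at distance at most $(1-1/(2m))\ell$ from $a$. The recursion has depth at most $2m\ln n+1$ and branching less than $2^m$. This proves the first claim.

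For the second, start at $x$. Move to a child at which $E_a$ and $f$ differ, for as long as there is one. We stop at some $z\le_ax$ with $E_a(z)\ne f(z)$. This point is at distance at least $m$ from $a$, and $E_a=f$ at all its children.

Let $P_1,\ldots,P_m$ and $J_1,\ldots,J_k$ be the sets used to define $E_a(z)$, and put $B_i=\bigcup_{j\in J_i}P_j$. Every vertex of $(z;B_1,\ldots,B_k)$ other than $z$ is a child at which $f$ takes the value $E_a(z)\neq f(z)$. Hence this frame is an $a$-spike. $\Box$

## 5 Learning Functions With a Small Tame Cover

We now prove Theorem 1.

### 5.1 The Spike-Algorithm

The algorithm, shown in Figure 1, keeps a list of assignments called *anchors*. They play the role of the basis in the CDNF algorithm of [B95]. Each anchor $a$ has a set $V_a$ of points. We call $a$ *active at $x$* if no $z\in V_a$ satisfies $z\le_ax$.

The hypothesis is $h(x)=E_a(x)$, where $a$ is the first anchor active at $x$. If no anchor is active at $x$, then $h(x)=0$.

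```
The Spike-Algorithm

1) Start with no anchors.
2) EQ(h) → x. On the answer "YES", output h.
3) If no anchor is active at x then
       Append x to the anchors and set V_x ← ∅.
       Query f at all points at distance less than m from x.
       Goto 2.
4) Let a be the first anchor active at x.
5) Find an a-spike with root ≤_a x (lemma 4).
6) Apply Walk to it (lemma 3), and add the returned root to V_a.
7) Goto 2.
```

Figure 1: *The algorithm for Theorem 1.*

#### 5.1.1 Proof of correctness

In step 4 we have $E_a(x)=h(x)\ne f(x)$, so step 5 can be carried out. The algorithm stops only when $h\equiv f$. It remains to bound the number of counterexamples. Fix a cover by $r=size_k(f)$ subcubes on each of which $f$ is $k$-tame.

Suppose step 3 appends $x$, and let $Q$ be a member of the cover that contains $x$. Every point of every $V_a$ is the root of an $a$-spike. By (1), an earlier anchor lying in $Q$ would be active at $x$. So $x$ is the first anchor in $Q$. Hence there are at most $r$ anchors.

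Suppose step 6 adds $z$ to $V_a$. Since $z\le_ax$ and $a$ was active at $x$, the point $z$ is new. It lies in some member $Q$ of the cover, and $|\delta(a,z)\setminus D(a,Q)|\le c$ by lemma 3. By (3) in lemma 2, we always have $|V_a|\le r(n+1)^c$.

So the algorithm stops after at most $1+r+r^2(n+1)^c$ equivalence queries. $\Box$

#### 5.1.2 The Complexity of the Spike-Algorithm

By lemmas 3 and 4, each counterexample costs $n^{O(M+m^2)}$ membership queries. A hypothesis is described by at most $r$ tables of size at most $(n+1)^m$, together with at most $r^2(n+1)^c$ points. It is evaluated by scanning the points and computing one value of one $E_a$. The bounds in Theorem 1 follow. The algorithm never uses the value of $r$.

## 6 Learning Functions With Polynomial Pieces

We now prove Theorem 2. The degree may be logarithmic, so we cannot query a whole ball around an anchor, and we cannot try all small moves. We discover the monomials one at a time by Möbius inversion, as is usual for sparse polynomials [SS96]. We use earlier counterexamples to find directions in which to move.

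Fix an optimal cover with polynomials $g_Q$, and let $\omega=size_{poly}(f)$. Assume for now that we know an integer $d$ with $\omega\le2^d$. Each $\Delta(g_Q)$ is closed under subsets, so its members have at most $d$ elements.

### 6.1 The Polynomial-Algorithm

For an anchor $a$, define over $GF(p)$

$$\hat f_a(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(a+S').$$

These are the unique coefficients for which $f(a+X)=\sum_{S\subseteq X}\hat f_a(S)$ for all $X$. Each anchor holds a family $\Gamma_a$ of sets of size at most $d$. Put

$$P_a(a+X)=\sum_{S\in\Gamma_a,\ S\subseteq X}\hat f_a(S),\qquad e_a=f-P_a.$$

Each coefficient costs at most $2^d$ membership queries. The anchor also holds a set $V_a$ of points at which $e_a\ne0$, and "active" is defined as in section 5. The hypothesis is 1 at $x$ exactly when some anchor is active at $x$ and the first such anchor $a$ has $P_a(x)=1$.

The routine *Reduce*$(a,z,Y)$ takes a point $z$ with $e_a(z)\neq0$ and a set $Y$ of points. For $y\in Y$, let $W_y$ consist of the first $d+1$ elements of $\delta(a,z)\setminus\delta(a,y)$, or of all its elements if there are fewer. If some $y\in Y$ and some nonempty $W\subseteq W_y$ have $e_a(z+W)\ne0$, the routine replaces $z$ by $z+W$ and starts again. Otherwise it returns $z$. It makes at most $n$ moves.

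```
The Polynomial-Algorithm

1) Start with no anchors.
2) EQ(h) → x. On the answer "YES", output h.
3) If some anchor is active at x then
       Let a be the first one. Add Reduce(a, x, V_a) to V_a.
       Goto 2.
4) For each anchor a do
       Choose v in V_a with v ≤_a x.
       z ← Reduce(a, v, {a}).
       If |δ(a,z)| ≤ d then add δ(a,z) to Γ_a.
5) If x is not an anchor, append it and set Γ_x ← ∅.
6) Set V_a ← ∅ for all anchors a. Goto 2.
```

Figure 2: *The algorithm for Theorem 2.*

#### 6.1.1 Proof of correctness

Let $\Lambda(a,Q)$ consist of the members of $\Delta(g_Q)$ and all subsets of members of $\Gamma_a$. This family is closed under subsets, and its sets have size at most $d$. It contains the variable set of every monomial of $g_Q-P_a$.

**Proposition A.** Let $z$ be the output of Reduce$(a,\cdot,Y)$. If $y\in Y$ and $z$ lie in the same member $Q$ of the cover, then $\delta(a,z)\setminus\delta(a,y)\in\Lambda(a,Q)$.

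**Proof.** The points $y$ and $z$ differ on $W_y$, so these coordinates are free in $Q$. On the subcube $\{z+W:W\subseteq W_y\}\subseteq Q$, the function $e_a$ is nonzero only at $z$. Its polynomial on that subcube therefore contains the monomial $\prod_{i\in W_y}x_i$.

This polynomial is obtained from $g_Q-P_a$ by fixing variables. Hence $W_y\in\Lambda(a,Q)$. In particular $|W_y|\le d$, so $W_y$ is all of $\delta(a,z)\setminus\delta(a,y)$. $\Box$

**Proposition B.** Steps 4–6 are executed at most $2\omega$ times.

**Proof.** Charge each execution to a member $Q$ of the cover that contains $x$. If $Q$ contains no anchor, then step 5 gives it one. This happens at most once for each $Q$.

Otherwise let $a$ be the first anchor in $Q$. Let $z$ be the point computed for $a$ in step 4, and put $S=\delta(a,z)$. Since $z\le_ax$, we have $z\in Q$. Proposition A gives $|S|\le d$, so $S$ is added to $\Gamma_a$.

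Because Reduce stopped, $e_a(a+S')=0$ for all $S'\subsetneq S$, while $e_a(a+S)\ne0$. So the coefficient of $S$ in the expansion of $e_a$ around $a$ is nonzero. That coefficient is 0 if $S\in\Gamma_a$, and is $\hat f_a(S)$ otherwise. Hence $S$ is new and $\hat f_a(S)\ne0$.

All points $a+S'$ with $S'\subseteq S$ lie in $Q$. So $\hat f_a(S)$ is, up to sign, the coefficient of $\prod_{i\in S}x_i$ in a restriction of $g_Q$. It follows that $S\in\Delta(g_Q)$. Thus $Q$ is charged at most $1+|\Delta(g_Q)|\le2|\Delta(g_Q)|$ times. $\Box$

Consequently there are at most $2\omega$ anchors, each $\Gamma_a$ has at most $2\omega$ members, and

$$|\Lambda(a,Q)|\le\omega+2\omega2^d\le3\cdot4^d.$$

The executions of steps 4–6 divide the run into at most $2\omega+1$ *phases*. During a phase the families $\Gamma_a$ do not change.

**Proposition C.** In one phase, at most $(n+1)2^d|\Lambda(a,Q)|^2$ points of $Q$ enter $V_a$.

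**Proof.** List the sets $\delta(a,z)$ of these points in their order of insertion, as $Z_1,Z_2,\ldots$. Proposition A gives $Z_j\setminus Z_i\in\Lambda(a,Q)$ for $i<j$, and the same holds trivially for $i=j$.

Consider the listed sets of one cardinality. Let $F$ be the first and $L$ the last. Then $|F\setminus L|=|L\setminus F|\le d$. Any $Z$ among these sets is determined by

$$Z\setminus F,\qquad L\setminus Z,\qquad Z\cap(F\setminus L).$$

These three sets describe $Z$ outside $F$, on $F\cap L$, and on $F\setminus L$, respectively. The first two belong to $\Lambda(a,Q)$, and the third has at most $2^d$ possible values. There are $n+1$ cardinalities. $\Box$

In step 3 we have $e_a(x)\ne0$, since $P_a(x)=f(x)$ would imply $h(x)=f(x)$. So the call to Reduce is valid. The returned point is $\le_ax$, and $a$ was active at $x$, so the point is new. Summing Proposition C over phases, anchors and subcubes bounds the number of equivalence queries by $Cn2^{8d}$, for an absolute constant $C$. The work between two of these queries is polynomial in $n$, $2^d$ and the number of earlier queries.

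If $d$ is unknown, try $d=0,1,2,\ldots$, and abandon a run once it exceeds $Cn2^{8d}$ equivalence queries. The steps remain well defined, with the same bound on their cost, when $d$ is too small. The search ends no later than $d=\lceil\log_2\omega\rceil$. This proves Theorem 2. $\Box$

## 7 Learning Terms With Polynomial Conditions

We now prove Theorem 3. The algorithm combines the one in [B95] with the familiar use of linear span for learning disjunctions of modular conditions (see [CH93]).

Let $\phi(x)$ be the vector of values at $x$ of all monomials of degree at most $d$. Each anchor $a$ holds a set $S_a\subseteq f^{-1}(1)$. Define

$$H_a(x)=1\iff\phi(x)\in\mathrm{span}\{\phi(y):y\in S_a,\ y\le_ax\}.$$

Thus $H_a(x)=0$ exactly when some polynomial $g$ of degree at most $d$ is nonzero at $x$ and vanishes at every $y\in S_a$ with $y\le_ax$. We call such a $g$ a *separator*. Gaussian elimination finds one if it exists. The hypothesis is $h=\bigwedge_aH_a$.

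```
The Span-Algorithm

1) Let the anchors be the members of A, with all S_a ← ∅.
2) EQ(h) → x. On the answer "YES", output h.
3) If f(x) = 0, append x to the anchors, set S_x ← ∅, and Goto 2.
4) Choose a with H_a(x) = 0 and a separator g. Set y ← x.
5) While some nonempty W ⊆ δ(a,y) with |W| ≤ 2d+1
   has f(y+W) = 1 and g(y+W) ≠ 0, set y ← y+W.
6) Add y to S_a. Goto 2.
```

Figure 3: *The algorithm for Theorem 3.*

Let $x$ be a counterexample with $f(x)=0$. It satisfies some $d$-term $T\wedge[g'\neq0]$ of $\bar f$. Suppose an anchor $a$ satisfies $T$. Then every $y\in S_a$ with $y\le_ax$ satisfies $T$ and has $f(y)=1$, so $g'(y)=0$. This makes $g'$ a separator and gives $h(x)=0$, a contradiction. Hence $x$ is the first anchor that satisfies $T$. There are therefore at most $t$ such counterexamples.

Let $x$ be a counterexample with $f(x)=1$. The point $y$ in step 6 has $y\le_ax$ and $g(y)\ne0$, so it is new. It satisfies some $d$-term $T\wedge[g'\neq0]$ of $f$. Identify $T$ with its subcube.

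Suppose $\delta(a,y)\setminus D(a,T)$ contains a set $X$ of $2d+1$ coordinates. The subcube $\{y+W:W\subseteq X\}$ lies in $T$. On it, $gg'$ has degree at most $2d$ and is nonzero at $y$. A function on this subcube with exactly one nonzero value has degree $2d+1$. So $gg'$ is also nonzero at some $y+W$ with $\emptyset\ne W\subseteq X$. At that point $f=1$ and $g\ne0$, so step 5 would have continued.

Hence $|\delta(a,y)\setminus D(a,T)|\le2d$, and (3) in lemma 2 gives $|S_a|\le s(n+1)^{2d}$. The algorithm therefore stops after at most

$$1+t+s(|A|+t)(n+1)^{2d}$$

equivalence queries. Each counterexample costs $O((n+1)^{2d+2})$ membership queries, and the linear algebra takes place in dimension at most $(n+1)^d$. This proves Theorem 3. $\Box$

## 8 Appendix

We prove the six parts of lemma 1.

**1.** A 1-spike is a pair of points with different values. So $f$ is 1-tame on $Q$ exactly when it is constant there. A cover by constant subcubes consists of the terms of a DNF for $f$ and the terms of a DNF for $\bar f$.

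**2.** Deleting the last block of a $(k+1)$-spike leaves a $k$-spike. A spike in a subcube of $Q$ is a spike in $Q$.

**3.** Let $g$ have degree less than $k$ over any commutative ring, and consider a $k$-frame. On the frame, each variable is a constant, $y_j$ or $1-y_j$, where $y_j$ indicates whether $j\in J$. So $g(z_J)$ has degree less than $k$ in $y_1,\ldots,y_k$, and

$$\sum_{J\subseteq[k]}(-1)^{|J|}g(z_J)=0.$$

If $g(z_J)=\gamma$ for all nonempty $J$, then this sum equals $g(z)-\gamma$. Hence $g(z)=\gamma$, and the frame is not a spike.

**4.** Take a frame with $U(d+1,m)$ blocks, and color each nonempty $J$ by $g(z_J)$. Let $J_1<\cdots<J_{d+1}$ have all nonempty unions of color $\gamma$. Merging the blocks indexed by each $J_i$ gives a $(d+1)$-frame. The argument of part 3 yields $g(z)=\gamma=g(z_{J_1})$. So the original frame is not a spike of $\varphi\circ g$.

**5.** Take a $w$-frame, and put $y^i=z+(B_{i+1}\cup\cdots\cup B_w)$ for $i=0,\ldots,w$. Two of these points, say $y^i$ and $y^j$ with $i<j$, lead to the same last state. They agree after position $e=\max B_j$, and all transitions are permutations. So they lead to the same state after position $e$.

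Let $J=\{i+1,\ldots,j\}$. Up to position $e$, the point $y^j$ agrees with $z$ and the point $y^i$ agrees with $z_J$. After position $e$, the points $z$ and $z_J$ agree. Hence $f(z_J)=f(z)$.

**6.** Take an optimal cover for each $f_i$, and form all nonempty intersections of one subcube from each cover. These intersections cover $\{0,1\}^n$. On such an intersection $Q$, every $f_i$ is $k$-tame.

Given a $K$-frame in $Q$, color each nonempty $J$ by $(f_1(z_J),\ldots,f_q(z_J))$. Let $J_1<\cdots<J_k$ have all nonempty unions of one color. Merging blocks gives a $k$-frame in $Q$, and this frame is not a spike of any $f_i$. Therefore $f_i(z_{J_1})=f_i(z)$ for all $i$. So the $K$-frame is not a spike of $F(f_1,\ldots,f_q)$. $\Box$
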